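\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\GIMA}{\textsc{GenIMA}}
\newcommand{\MIMA}{\textsc{MultiIMA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tl}{\mathrm{tail}}
\newcommand{\hd}{\mathrm{head}}

\title{Recommending links beyond the seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A link recommender can increase the influence of a set of seed users by adding $k$ edges to a network of $n$ nodes. If every new edge leaves a seed, the objective is submodular and the greedy algorithm works. We drop this restriction and ask how many links a randomized polynomial-time algorithm needs in order to compete with the best $k$ links of an arbitrary candidate set.

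In the Linear Threshold model, with the existing and candidate weights entering each node summing to at most $1$, we show that $O(k^7/\epsilon^2)$ links achieve a $1-\epsilon$ fraction of the optimum. Under the Strongish Planted Clique Hypothesis, $k^{2-\gamma}$ links cannot guarantee any constant fraction, for any fixed $\gamma>0$. With an extra factor $O(\log^2(n/\epsilon))$, the algorithm also covers the Independent Cascade model when these sums are at most a constant smaller than $1$.

We then consider links that must serve many contents, each with its own Independent Cascade probabilities. The goal is to come within $\epsilon n$ of the optimal average influence, for fixed $\epsilon\in(0,1)$. Among budgets that depend only on $k$, we prove that $k^{\Theta(\log k)}$ links are sufficient and, under the randomized Exponential Time Hypothesis, necessary.
\end{abstract}

\section{Introduction}

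The connections that a social platform suggests determine how far contents travel on it. D'Angelo, Severini and Velaj~\cite{DSV} turned this observation into the \emph{Influence Maximization with Augmentation} problem (\textsc{IMA}): given a set of seeds, add $k$ links that maximize the expected number of users reached from them. They require each new link to leave a seed. The objective is then submodular, so the greedy algorithm has factor $1-1/e-\epsilon$, and with $O(k\log(1/\epsilon))$ links it has factor $1-\epsilon$.

A platform, however, makes suggestions to all of its users, and a plausible suggestion usually joins two users who are already close. Reaching a distant community may take several new links in a row, none of which is useful alone. Submodularity fails, and paths with just two new links already encode Densest $k$-Subgraph. We therefore allow a larger budget and study the following question.

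\begin{quote}
How many links does an efficient algorithm need to match the best $k$ links, when the candidates may lie anywhere in the network?
\end{quote}

We consider the Linear Threshold Model (LTM) and the Independent Cascade Model (ICM) of~\cite{KKT}, as well as the version of ICM in which one network carries many contents.

\subsection{Related works}

For links leaving the seeds, Chen et al.~\cite{CST} give a faster algorithm under ICM and observe that $1-1/e$ is optimal. Cor\`o et al.~\cite{CDV} treat the same case under LTM.

Much less is known for arbitrary candidates. Under LTM, Khalil et al.~\cite{KDS} prove that the influence is supermodular in the added edges, and their guarantee for edge addition depends on the instance. Under ICM, Sheldon et al.~\cite{Sheldon} use integer programming, and Ke et al.~\cite{Ke} give hardness results and heuristics. Chaoji et al.~\cite{CRRB} introduce link recommendation for many contents, with a bound on the new links of each user. They obtain a guarantee after replacing the spread by a submodular surrogate. Content-dependent probabilities also appear in topic-aware ICM~\cite{BBM}. Bhaskara et al.~\cite{Bhaskara} give bicriteria algorithms for a different objective, the smallest connection probability. We know of no earlier efficient algorithm that attains a constant fraction of the optimal influence with $\mathrm{poly}(k)$ links from an arbitrary candidate set.

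We borrow several techniques. Halving a path goes back to Savitch~\cite{Savitch} and is combined with greedy choices in~\cite{CP}. Partial assignments serve as labels in the reductions of~\cite{CCK,DM}. Tomon~\cite{Tomon} passes to a subgraph of maximal density and then samples colours, in work on rainbow subdivisions. We use matrix concentration as in spectral sparsification~\cite{SS}.

\subsection{Our results}

We call the single-content problem with arbitrary candidates \GIMA. Under LTM we achieve $(1-\epsilon)$ times the optimum with $O(k^7/\epsilon^2)$ links, independently of the size of the network (Theorem~\ref{th:poly}). Here the weights entering a node, candidates included, must sum to at most $1$. Under ICM the same algorithm uses $\mathrm{poly}(k,\log n,1/\epsilon)$ links when these sums are at most a constant $\lambda<1$.

The algorithm keeps a small set of links for each pair of nodes and repeatedly prunes it. Pruning can hurt the optimum only if the set being pruned offers a route twice as good as the optimum. In that case we buy the whole set and recurse.

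A polynomial increase of the budget is unavoidable under LTM: assuming the Strongish Planted Clique Hypothesis, $k^{2-\gamma}$ links guarantee no constant factor (Theorem~\ref{th:quad}). This is a short consequence of~\cite{MRS}.

We then study \MIMA, the problem with many ICM contents. A greedy algorithm comes within $\epsilon n$ of the optimum with $(k/\epsilon)^{O(\log k)}$ links (Theorem~\ref{th:greedy}). Our second main result is that this quasi-polynomial growth is inherent: under randomized ETH, any budget depending only on $k$ must be $k^{\Omega(\log k)}$ for infinitely many $k$ (Theorem~\ref{th:lower}). The proof places lists of partial assignments on a binary tree and shows that they shrink by a factor $k^{\Omega(1)}$ at each of $\Omega(\log k)$ levels. The additive error is also needed, unless Clique has a randomized fixed-parameter algorithm (Theorem~\ref{th:mult}).

\section{Preliminaries}\label{sec:prelim}

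An instance of \GIMA\ consists of a directed graph $G=(V,E)$ with $n$ nodes, a nonempty seed set $A$, a candidate set $F\subseteq(V\times V)\setminus E$, values $p:E\cup F\to[0,1]$, and a budget $2\le k\le|F|$. We reserve the word \emph{link} for elements of $F$.

We use the live-edge description of the two models~\cite{KKT}.
\begin{itemize}
\item In ICM, each $e\in E\cup F$ is live independently with probability $p_e$. The instance is \emph{$\lambda$-subcritical} if at every node the values on the incoming edges of $E\cup F$ sum to at most $\lambda<1$.
\item In LTM these sums are at most $1$. Each node independently makes at most one incoming edge live, choosing $e$ with probability $p_e$.
\end{itemize}
For $S\subseteq F$, let $\sigma(S)$ be the expected number of nodes reachable from $A$ through live edges of $E\cup S$. Let $\OPT=\max_{|S|\le k}\sigma(S)$, and let $S^*$ attain it. We write $\pi_S(u,v)$ for the probability that $u$ reaches $v$ through live edges of $E\cup S$. Paths are simple, whereas walks may repeat nodes.

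An instance of \MIMA\ has one graph, one candidate set and an explicit list of contents. Each content has its own seeds and its own ICM probabilities, and $\sigma(S)$ is the average influence over the contents.

Our algorithms estimate polynomially many probabilities within an inverse-polynomial additive error $\tau$, each from fresh samples. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability $1-1/n$. The analyses assume that this happens. Logarithms are in base $2$.

\begin{lemma}\label{lem:glue}
In ICM and in LTM the following hold for all nodes $u,v,z$.
\begin{enumerate}
\item[(a)] $\pi_S(u,z)\ge\pi_S(u,v)\,\pi_S(v,z)$ for every $S\subseteq F$.
\item[(b)] Let $\mathcal P$ be a family of $u$--$v$ paths and $\mathcal Q$ a family of $v$--$z$ paths. The probability that some concatenation $PQ$, with $P\in\mathcal P$ and $Q\in\mathcal Q$, is a live path is at most
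\[
\PP[\text{some }P\in\mathcal P\text{ is live}]\cdot\PP[\text{some }Q\in\mathcal Q\text{ is live}].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In ICM, (a) holds because increasing events are positively correlated~\cite{Harris}. Part (b) is the van den Berg--Kesten inequality~\cite{BK}: two increasing events occur on disjoint edge sets with probability at most the product of their probabilities.

In LTM a path $P$ is live with probability $p(P)=\prod_{e\in P}p_e$. The live edges can be followed backwards from a node in only one way. Hence distinct paths with the same endpoints are never live together. Since $p(PQ)=p(P)p(Q)$, this gives (b).

For (a), take a $u$--$v$ path $P$ and a $v$--$z$ path $Q$ in $E\cup S$. Let $x$ be the last node of $Q$ that lies on $P$, and map $(P,Q)$ to the $u$--$z$ path $\Gamma=P[u,x]\,Q[x,z]$. Given $\Gamma$, the pair is determined by $x$, $P[x,v]$ and $Q[v,x]$.

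For each $x$, the possible paths $Q[v,x]$ have total weight at most $1$. The path $P[x,v]$ meets $\Gamma$ only in $x$. If it is live, it is the backward trajectory from $v$ stopped on first meeting $\Gamma$. So these paths have total weight at most $1$ over all $x$ together. The pairs mapped to $\Gamma$ thus satisfy $\sum p(P)p(Q)\le p(\Gamma)$. Summing over $\Gamma$ proves (a).
\end{proof}

\section{The \GIMA\ problem}

\subsection{Hardness of approximation}

The Strongish Planted Clique Hypothesis (SPCH)~\cite{MRS} states that, for some $\delta_0\in(0,1/2)$, no $\nu^{o(\log\nu)}$-time algorithm distinguishes $G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^{\delta_0}\rceil$.

\begin{theorem}\label{th:quad}
Assume SPCH and fix $\gamma,\rho\in(0,1)$. No randomized polynomial-time algorithm for \GIMA\ finds, for all large $k$, a set of at most $k^{2-\gamma}$ links with influence at least $\rho\,\OPT$. This holds in LTM and in $\frac12$-subcritical ICM.
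\end{theorem}
\begin{proof}
We use Lemmas 4 and 5 of~\cite{MRS}. Let $20\le\kappa\le K\le\ell$ and $K\ell\le\nu^{0.99\delta_0}$. A randomized graph product turns the input into a graph $H$ with $N=\lceil10\kappa\nu^{(1-\delta_0)\ell}\rceil$ vertices. In the planted case $H$ has a $\kappa$-clique. In the random case any $K'\le K$ vertices span $O(K'\log\nu/\ell)$ edges. Each statement holds with probability at least $0.9$. We take $\kappa=\lfloor\log\log\nu\rfloor$, $k=2\kappa$, $K=k^2$ and $\ell=\lceil k^{-\gamma/2}\log\nu\rceil$, so that $N=\nu^{o(\log\nu)}$.

Create a seed $a$, a node $z$, and nodes $x_1,x_2,x_3$ for each vertex $x$ of $H$. The links are $(a,x_1)$ and $(x_2,x_3)$, with value $1/2$. There are edges of value $N^{-3}$ from $x_1$ to $y_2$ whenever $x,y$ are adjacent, and from each $x_3$ to $z$. Finally, $z$ has edges of value $1/2$ to $N^{10}$ leaves. All incoming sums are at most $1/2$.

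Let $m(S)\le N^2$ count the $a$--$z$ paths in $E\cup S$. In LTM, $z$ is reached with probability $m(S)N^{-6}/4$. In ICM this is correct up to a factor $1-2/N$ by inclusion--exclusion, since two distinct paths contain at least three edges of value $N^{-3}$. Thus $\sigma(S)=(1-o(1))\,m(S)N^4/8+O(N)$.

In the planted case some $k$ links give $\kappa(\kappa-1)$ paths, so the algorithm returns $S$ with $m(S)=\Omega(k^2)$. In the random case any $k^{2-\gamma}$ links give $O(k^{2-\gamma/2})$ paths. A constant number of runs distinguishes the cases in time $\nu^{o(\log\nu)}$.
\end{proof}

\subsection{Approximation algorithm with a polynomial budget}

\begin{theorem}\label{th:poly}
For $\epsilon\in(0,1)$, Algorithm~\ref{alg:prune} runs in time polynomial in the input size and $1/\epsilon$. With probability at least $1-1/n$ it returns $S$ with $\sigma(S)\ge(1-\epsilon)\OPT$, where
\begin{itemize}
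\item $|S|=O(k^7/\epsilon^2)$ in LTM;
\item $|S|=O\big(k^7\epsilon^{-2}(1-\lambda)^{-4}\log^2(n/\epsilon)\big)$ in $\lambda$-subcritical ICM.
\end{itemize}
\end{theorem}

Set $\eta=\epsilon/(8n)$ and $\tau=\epsilon\eta/(100k^3)$. We first reduce to one source and one target. Delete all edges and links entering a seed. Add a node $s$ with an edge of value $1$ to each seed, and a node $t$ with an edge of value $\eta$ from each node of $V$. If $x$ nodes of $V$ are reached, then $t$ is reached with probability $\eta x$ in LTM and $1-(1-\eta)^x$ in ICM. Hence
\begin{equation}\label{eq:sink}
(1-\epsilon/8)\,\eta\,\sigma(S)\le\pi_S(s,t)\le\eta\,\sigma(S),\qquad \pi_S(s,t)\ge\eta.
\end{equation}

Call a link \emph{$j$-relevant} to $v$ if it lies on a live walk that ends in $v$ and traverses links at most $j$ times. Put $r=1$ in LTM. In ICM assume without loss of generality that $\lambda\ge1/8$, and put $r=\lceil2(1-\lambda)^{-2}\ln(n^2/\tau)\rceil$.

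\begin{lemma}\label{lem:overlap}
For all $v$ and $j\ge1$, the probability that more than $rj$ links are $j$-relevant to $v$ is at most $\tau/n^2$.
\end{lemma}
\begin{proof}
In LTM only the first $j$ links met by the backward trajectory from $v$ can be $j$-relevant.

In ICM, ignore $s$ and explore the nodes that reach $v$ one at a time. Let $\xi_i$ be the live in-degree of the $i$th explored node, and $0$ once the exploration has ended. If more than $r$ live edges are found in total, then $\xi_1+\dots+\xi_r\ge r$: either the exploration ends within $r$ steps, or these steps discover at least $r$ new nodes. Conditionally on the past, $\mathbb E[\lambda^{-\xi_i}]\le e^{1-\lambda}$. By Markov's inequality the probability is at most $(\lambda e^{1-\lambda})^r\le e^{-r(1-\lambda)^2/2}\le\tau/n^2$.
\end{proof}

For each pair $u,v$ and each $j\le k$, the algorithm builds a set of links $U_j(u,v)$ and prunes it to $T_j(u,v)$. It ranks links by the probabilities of two events:
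\begin{itemize}
\item $D_j(u,v,e)$: some live walk from $u$ to $v$ has $e$ as its last link, and all its earlier links are in $T_{j-1}(u,\tl(e))$;
\item $M_j(u,v,e)$: some live walk from $u$ to $v$ uses $e$, uses only links of $U_j(u,v)$, and traverses links at most $j$ times.
\end{itemize}
Both can be tested on a sample by shortest path computations. All probabilities are estimated within $\tau$. If a step asks for more links than are available, it takes them all.

\begin{algorithm2e}[t]
\caption{Extend, prune and concatenate.}\label{alg:prune}
$B:=\lceil64rk^3/\epsilon\rceil$; $T_0(u,v):=\emptyset$ and $S_0(u):=\emptyset$ for all $u,v$\;
\For{$j=1,\dots,k$ and all nodes $u,v$}{
 Keep the $B$ links $e$ with the largest estimates of $\PP[D_j(u,v,e)]$\;\label{ln:keep}
 $U_j(u,v):=\bigcup_{e\text{ kept}}\big(\{e\}\cup T_{j-1}(u,\tl(e))\big)$\;
 $T_j(u,v):=$ the $jB$ links $e\in U_j(u,v)$ with the largest estimates of $\PP[M_j(u,v,e)]$\;
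}
\For{$\ell=1,\dots,k$ and all nodes $u$}{
 $W_\ell(u):=\bigcup_{j\le\ell}T_j(u,t)$\;
 $S_\ell(u):=$ the set $S$ with the largest estimate of $\pi_S(u,t)$ among $W_\ell(u)$ and the sets $U_j(u,v)\cup S_{\ell-j}(v)$, for all $v$ and $1\le j\le\ell$\;\label{ln:best}
}
\Return $S_k(s)$\;
\end{algorithm2e}

Write $Z_j(u,v)=\pi_{U_j(u,v)}(u,v)$. The next lemma bounds what is lost by discarding one link.

\begin{lemma}\label{lem:drop}
If $e$ is not kept at line~\ref{ln:keep}, then $\PP[D_j(u,v,e)]\le rZ_j(u,v)/B+3\tau$. If $e\in U_j(u,v)\setminus T_j(u,v)$, the same bound holds for $\PP[M_j(u,v,e)]$.
\end{lemma}
\begin{proof}
For a kept link $f$, the event $D_j(u,v,f)$ implies that $u$ reaches $v$ using the links of $U_j(u,v)$, and that $f$ is $1$-relevant to $v$. By Lemma~\ref{lem:overlap} and $|F|\le n^2$, these $B$ probabilities sum to at most $rZ_j(u,v)+\tau$. The probability for $e$ exceeds the smallest of them by at most $2\tau$.

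Likewise, $M_j(u,v,f)$ implies the same connection and that $f$ is $j$-relevant to $v$. So the $jB$ probabilities for $f\in T_j(u,v)$ sum to at most $rjZ_j(u,v)+\tau$, and we conclude in the same way.
\end{proof}

Let $g_\ell(u)$ be the probability that there is a live $u$--$t$ path with at most $\ell$ links, all in $S^*$.

\begin{lemma}\label{lem:main}
If $0\le\ell\le k$ and $g_\ell(u)\ge\eta$, then $\pi_{S_\ell(u)}(u,t)\ge(1-\epsilon/2)\,g_\ell(u)$.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. Write $g=g_\ell(u)$. Since $2\tau\le\epsilon g/4$, it suffices to show that one of the sets compared at line~\ref{ln:best} has true value at least $(1-\epsilon/4)g$.

\emph{Case 1: $Z_j(u,v)\,g_{\ell-j}(v)\ge2g$ for some $v$ and $1\le j\le\ell$.} Then $g_{\ell-j}(v)\ge\eta$. By induction and Lemma~\ref{lem:glue}(a), the set $U_j(u,v)\cup S_{\ell-j}(v)$ has value at least $Z_j(u,v)(1-\epsilon/2)g_{\ell-j}(v)\ge g$.

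\emph{Case 2: $Z_j(u,v)\,g_{\ell-j}(v)<2g$ for all $v$ and $1\le j\le\ell$.} Consider a $u$--$t$ path whose links are $e_1,\dots,e_m\in S^*$ in this order, with $m\le\ell$. Put $v_j=\tl(e_{j+1})$ for $j<m$, and $v_m=t$. Call the path \emph{lost} if $\{e_1,\dots,e_j\}\not\subseteq T_j(u,v_j)$ for some $j$. A path that is not lost has all its links in $W_\ell(u)$.

For a lost path take the least such $j$, and let $P$ be the prefix ending at $v=v_j$. By minimality, $e_1,\dots,e_{j-1}\in T_{j-1}(u,\tl(e_j))$. There are two kinds of loss.
\begin{enumerate}
\item The link $e=e_j$ was not kept for $(j,u,v)$. If $P$ is live, then $D_j(u,v,e)$ occurs.
\item It was kept. Then all links of $P$ are in $U_j(u,v)$, and one of them, $e$, is not in $T_j(u,v)$. If $P$ is live, then $M_j(u,v,e)$ occurs.
\end{enumerate}
Group the lost paths by $j$, $v$, $e$ and the kind of loss. Since $e\in S^*$ and $v$ is either $t$ or the tail of a link of $S^*$, there are at most $2k^2(k+1)\le4k^3$ groups. The suffix after $v$ has at most $\ell-j$ links. By Lemmas~\ref{lem:glue}(b) and~\ref{lem:drop}, a given group contains a live path with probability at most
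\[
\Big(\frac{rZ_j(u,v)}{B}+3\tau\Big)g_{\ell-j}(v)\le\frac{2rg}{B}+3\tau .
\]
So some lost path is live with probability at most $8rk^3g/B+12k^3\tau\le\epsilon g/4$, and $W_\ell(u)$ has value at least $(1-\epsilon/4)g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
A path uses each link at most once, so $g_k(s)=\pi_{S^*}(s,t)\ge\eta$. Lemma~\ref{lem:main} and~\eqref{eq:sink} give
\[
\sigma(S_k(s))\ge(1-\epsilon/2)(1-\epsilon/8)\OPT\ge(1-\epsilon)\OPT.
\]
For the size, $|U_j(u,v)|\le B(1+(j-1)B)\le jB^2$ and $|W_\ell(u)|\le\ell^2B\le\ell B^2$. By induction $|S_\ell(u)|\le\ell B^2$, so the output has at most $kB^2=O(r^2k^7/\epsilon^2)$ links. The number of estimates and $1/\tau$ are polynomial in $n$ and $1/\epsilon$.
\end{proof}

\section{The \MIMA\ problem}

Averaging over contents correlates distant edges, and Lemma~\ref{lem:glue} no longer holds. We show that the required budget grows as a result.

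\subsection{Hardness of approximation}

Randomized ETH states that 3-SAT has no randomized algorithm running in time $2^{o(N)}$ on $N$ variables.

\begin{theorem}\label{th:lower}
Assume randomized ETH. There is $c>0$ such that, for every fixed $\epsilon\in(0,1)$, no randomized polynomial-time algorithm for \MIMA\ finds, for all large $k$, a set $S$ with $|S|\le k^{c\log k}$ and $\sigma(S)\ge\OPT-\epsilon n$. This holds even for acyclic networks with probabilities in $\{0,1\}$ and a single seed shared by all contents.
\end{theorem}

We use a standard consequence of sparsification~\cite{IPZ}, Dinur's quasi-linear PCP~\cite{Dinur} and degree reduction~\cite{PY}. Consider 3-CNF formulas on $N$ variables, each occurring in between $1$ and $\Delta$ clauses. Under randomized ETH there are integers $b,\Delta\ge1$ and $\zeta>0$ for which the following two cases cannot be distinguished in randomized time $2^{O(N/\log^bN)}$. Either the formula is satisfiable, or every assignment violates more than a $\zeta$ fraction of its clauses. In the second case we call the formula \emph{far}.

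Given such a formula with $N$ large, let $L=2^h$ be the largest power of two not exceeding $\frac12\sqrt{\log N}$. Put
\[
\delta=L^{-2b},\qquad w=L^{6b+10},\qquad k=wL,\qquad c=(6b+11)^{-2},
\]
so that $k^{c\log k}=L^h$.

For each \emph{layer} $j\in[L]$ and \emph{index} $i\in[w]$, form a set $X_{j,i}$ by including each variable independently with probability $\delta$. A \emph{label} of $(j,i)$ is an assignment to $X_{j,i}$ that satisfies every clause whose variables all lie in $X_{j,i}$. Two labels \emph{agree} if they coincide on their common variables.

The network has a link $(j,i,a)$, with two private endpoints, for every label $a$ of every $(j,i)$. Its existing edges go
\begin{itemize}
\item from the seed to the tails of the links of layer $1$;
\item from the head of $(j,i,a)$ to the tail of $(j+1,i',a')$ whenever $a$ and $a'$ agree;
\item from the heads of the links of layer $L$ to a node $z$;
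\item from $z$ to $(w-1)n_0$ leaves, where $n_0$ is the number of other nodes.
\end{itemize}
Thus $n=wn_0$. There is one content for each $\omega\in[w]^L$. For this content, existing edges have probability $1$, and the link $(j,i,a)$ has probability $1$ if $\omega_j=i$ and $0$ otherwise.

If the formula is satisfiable, restrict a satisfying assignment to every $X_{j,i}$. The resulting $k$ links carry every content to $z$, so $\OPT\ge(1-1/w)n$. In the rest of the proof we show that for a far formula even $L^h$ links carry few contents to $z$.

\paragraph{Dense expanders.}
For a bipartite graph with no isolated vertex and at least two vertices on each side, let $d_u$ denote degrees. For a real function $f$ on the left side put
\[
\mathcal E(f)=\sum_{v\text{ right}}\ \min_{y\in\mathbb R}\sum_{u\sim v}(f(u)-y)^2,\qquad
\mathcal V(f)=\min_{y\in\mathbb R}\sum_{u\text{ left}}d_u(f(u)-y)^2 .
\]
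The \emph{gap} is the minimum of $\mathcal E(f)/\mathcal V(f)$ over nonconstant $f$. It equals $1-s_2^2$, where $s_2$ is the second singular value of the degree-normalized biadjacency matrix. In particular it is the same from both sides, and it is positive exactly when the graph is connected.

Let $I\subseteq[L]$ be a dyadic interval with halves $I',I''$ of length $m$. A \emph{dense expander} on $I$ is a nonempty bipartite graph whose left vertices have \emph{types} in $[w]^{I'}$ and whose right vertices have types in $[w]^{I''}$, such that:
\begin{enumerate}
\item there are at most $2^{L^2}$ vertices, and each has at most one neighbour of each type;
\item every degree is at least $w^m/(2L)$;
\item the gap is at least $1/(50L^4)$.
\end{enumerate}
For sets $P_j\subseteq[w]$, let $H[P]$ be the subgraph of $H$ induced by the vertices whose type $\alpha$ has $\alpha_j\in P_j$ in every coordinate $j$.

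\begin{lemma}\label{lem:sample}
Let $H$ be a dense expander and $q\in[\delta^3,1]$. Put each index into each $P_j$ independently with probability $q$. For large $L$, the graph $H[P]$ is nonempty and connected with probability at least $1-2^{-L}$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound~\cite{Tropp}. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$, and that their expected sum is $q$ times the identity. Then, for $\theta\in(0,1)$, all eigenvalues of the sum lie in $(1\pm\theta)q$ except with probability $2d\exp(-\theta^2q/(3R))$. We take $\theta=1/(10L)$ and $R=400L^5/w$, which gives $\theta^2q/(3R)\ge L^3/120000$.

Reveal the sets $P_j$, $j\in I$, one at a time, deleting the excluded vertices after each step. The \emph{relative degree} of a vertex is its degree divided by the number of types still allowed on the opposite side. We show that a step multiplies the least relative degree and the gap by at least $(1-\theta)/(1+\theta)$, except with small probability. There are at most $L$ steps. So, while all steps succeed, relative degrees stay above $1/(4L)$ and the gap stays above $1/(100L^4)$.

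By symmetry consider a step with $j\in I''$. The surviving right vertices keep their degrees and relative degrees. For a left vertex $u$, let $d_{u,i}$ count the neighbours whose type has $j$th coordinate $i$. Exactly a $1/w$ fraction of the allowed right types have this coordinate, and $u$ has at most one neighbour of each type. Therefore $d_{u,i}\le4Ld_u/w$.

Split $\mathcal E=\sum_i\mathcal E_i$ according to the $j$th coordinate of the right vertex. Using in every term of $\mathcal E_i(f)$ the value $y$ that attains $\mathcal V(f)$, we obtain
\[
\mathcal E_i(f)\le\sum_ud_{u,i}(f(u)-y)^2\le\frac{4L}{w}\mathcal V(f)\le R\,\mathcal E(f).
\]
The form after the step is $\mathcal E'=\sum_{i\in P_j}\mathcal E_i$. Apply the Chernoff bound on the space of functions modulo constants, with the inner product given by $\mathcal E$. Apply it also, in dimension one, to each $\sum_{i\in P_j}d_{u,i}/d_u$ and to $|P_j|/w$. Except with probability $O(2^{L^2})e^{-L^3/120000}$, we have
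\[
\mathcal E'\ge(1-\theta)q\,\mathcal E,\qquad d'_u\in(1\pm\theta)q\,d_u\ \text{ for all left }u,\qquad|P_j|\in(1\pm\theta)qw .
\]
Then $\mathcal V'\le(1+\theta)q\,\mathcal V$, and the claimed bounds on the gap and relative degrees follow. Degrees stay at least $qw/(8L)\ge2$, so the gap remains defined. A union bound over the steps finishes the proof.
\end{proof}

For a variable $x$ let $P^x_j=\{i:x\in X_{j,i}\}$, and for a clause $C$ let $P^C_j=\bigcap_{x\in C}P^x_j$. Call $C$ \emph{good} for $H$ if $H[P^C]$ is nonempty and $H[P^x]$ is connected for each variable $x$ of $C$.

\begin{lemma}\label{lem:all}
With probability $1-o(1)$, every $X_{j,i}$ has size at most $2\delta N$, and for every dense expander at least a $1-\zeta$ fraction of the clauses are good.
\end{lemma}
\begin{proof}
The size bound follows from the Chernoff bound. Fix a dense expander $H$. By Lemma~\ref{lem:sample}, a clause fails to be good with probability at most $4\cdot2^{-L}\le\zeta/2$. The families $P^x$ are independent, and each affects at most $\Delta$ of the at least $N/3$ clauses. By the bounded differences inequality, more than a $\zeta$ fraction of the clauses fail with probability $e^{-\Omega(N)}$.

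Up to type-preserving isomorphism there are at most $2^{2^{3L^2}}\le2^{N^{3/4}}$ dense expanders over all intervals, so a union bound applies.
\end{proof}

\paragraph{Shrinking lists.}
Fix a set $S$ of links. For a dyadic interval $I$ and $\alpha\in[w]^I$, let $Y(\alpha)=\bigcap_{j\in I}X_{j,\alpha_j}$. An \emph{$\alpha$-chain} is a sequence of links $(j,\alpha_j,a_j)\in S$, $j\in I$, in which consecutive labels agree. All labels of a chain have the same restriction to $Y(\alpha)$. Let $\Lambda(\alpha)$ be the set of these restrictions over all $\alpha$-chains. Let $\mu(I)$ be the average of $|\Lambda(\alpha)|$ over $\alpha\in[w]^I$.

\begin{lemma}\label{lem:shrink}
Suppose that the formula is far, the conclusion of Lemma~\ref{lem:all} holds, and $|S|\le L^h$. Then every dyadic interval $I$ with halves $I',I''$ satisfies
\[
\mu(I)\le\frac{\mu(I')+\mu(I'')}{L}.
\]
\end{lemma}
\begin{proof}
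Suppose not, and let $m=|I'|$. We construct a dense expander and decode an assignment from it.

The left vertices are the pairs $(\alpha,a)$ with $\alpha\in[w]^{I'}$ and $a\in\Lambda(\alpha)$, and the type of $(\alpha,a)$ is $\alpha$. The right vertices $(\beta,a')$ are defined in the same way from $I''$. For all $\alpha,\beta$ and each $y\in\Lambda(\alpha\beta)$, fix one chain that yields $y$. Its two halves yield $a\in\Lambda(\alpha)$ and $a'\in\Lambda(\beta)$, and we join $(\alpha,a)$ to $(\beta,a')$.

Both $a$ and $a'$ restrict to $y$ on $Y(\alpha)\cap Y(\beta)$. Hence adjacent vertices agree, and each vertex has at most one neighbour of each type. The graph has $w^{2m}\mu(I)$ edges and $w^m(\mu(I')+\mu(I''))\le2w^m|S|\le2^{L^2}$ vertices. By assumption it has more than $w^m/L$ edges per vertex.

Let $\xi=L^{-2}$ and let $e(\cdot)$ count induced edges. Choose a nonempty induced subgraph $H$ that maximizes $e(H)/|H|^{1+\xi}$, and put $d=e(H)/|H|$. Comparison with the whole graph gives $d\ge w^m/(2L)$. By maximality, every vertex set $Q$ of $H$ has
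\[
e(Q)\le d\,|Q|\,(|Q|/|H|)^\xi.
\]
Applied to the complement of one vertex, this shows that all degrees in $H$ are at least $d$. If $|Q|\le|H|/2$, the number $\partial Q$ of edges leaving $Q$ satisfies
\[
\partial Q=e(H)-e(Q)-e(H\setminus Q)\ge(1-2^{-\xi})\,d|Q|\ge\xi d|Q|/2 .
\]
The degrees in $Q$ sum to $2e(Q)+\partial Q\le(5/\xi)\,\partial Q$, so $H$ has conductance $\phi\ge\xi/5$. Cheeger's inequality $1-s_2\ge\phi^2/2$ (see~\cite{Chung}) shows that the gap is at least $1/(50L^4)$. Thus $H$ is a dense expander.

A vertex of type $\alpha$ lies in $H[P^x]$ exactly when $x\in Y(\alpha)$. Such a vertex assigns a value to $x$, and adjacent vertices of $H[P^x]$ assign the same value. If $H[P^x]$ is nonempty and connected, let $\psi(x)$ be this common value. Define $\psi(x)$ arbitrarily otherwise.

Let $C$ be a good clause and $(\alpha,a)$ a vertex of $H[P^C]$. The variables of $C$ lie in $Y(\alpha)$ and $a$ is the restriction of a label, so $a$ satisfies $C$. Moreover $a$ equals $\psi$ on these variables. Hence $\psi$ satisfies at least a $1-\zeta$ fraction of the clauses, a contradiction.
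\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Assume the conclusion of Lemma~\ref{lem:all}. Let the formula be far and $|S|\le L^h$. On single layers, $\sum_j\mu(\{j\})=|S|/w$. Applying Lemma~\ref{lem:shrink} at each of the $h$ levels gives
\[
\mu([L])\le L^{-h}|S|/w\le1/w.
\]
A content $\omega$ reaches $z$ only if $\Lambda(\omega)\ne\emptyset$, so $\sigma(S)\le n_0+n/w=2n/w$.

For a satisfiable formula the supposed algorithm returns at most $L^h$ links with $\sigma(S)\ge(1-\epsilon-1/w)n>2n/w$. Since all probabilities are $0$ or $1$, we can compute $\sigma(S)$ exactly and tell the two cases apart. The instance has $w^L$ contents and $O(wk\,2^{2\delta N})$ nodes, and $\delta=O(\log^{-b}N)$. The whole procedure therefore takes time $2^{O(N/\log^bN)}$, contradicting randomized ETH.
\end{proof}

A simpler layered network shows why the error has to be additive.

\begin{theorem}\label{th:mult}
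Unless Clique has a randomized fixed-parameter algorithm, there are no computable function $f$ and constant $\rho>0$ for which a randomized polynomial-time algorithm for \MIMA\ finds at most $f(k)$ links with influence at least $\rho\,\OPT$.
\end{theorem}
\begin{proof}
Lin~\cite{Lin} gives a fixed-parameter reduction from $\kappa$-Clique on $\nu$ vertices, with $\nu$ large, to a bipartite graph and integers $k,d$ that depend only on $\kappa$. In a yes-instance some $k$ left vertices have at least $\nu^{1/\kappa}$ common neighbours. In a no-instance any $k$ left vertices have at most $d$.

Take $k$ layers, each with one link per left vertex. Order the left vertices, and join the link of $x$ to the link of $x'$ in the next layer if $x<x'$. Attach a seed and a node $z$ as above. Each of the $m$ right vertices is a content, for which the existing edges and exactly the links of its neighbours are live. Give $z$ a total of $mn_0$ leaves, where $n_0$ counts the other nodes.

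Then $\sigma(S)/n_0$ is within $1$ of the number of contents that reach $z$. In a yes-instance some $k$ links make this number at least $\nu^{1/\kappa}$. In a no-instance $f(k)$ links make it at most $f(k)^kd$. The algorithm separates the cases once $\nu$ exceeds a computable function of $\kappa$.
\end{proof}

\subsection{Greedy approximation algorithm}

We now match Theorem~\ref{th:lower} up to the constant in the exponent. Add a source $s$ and a target $t$. To draw a sample, choose a uniformly random content and its live edges, join $s$ to its seeds, and join one uniformly random node of $V$ to $t$. With the links of $S$, the source then reaches the target with probability $\sigma(S)/n$.

Algorithm~\ref{alg:greedy} builds sets $T_j(u,v)$ meant to replace the paths with fewer than $2^j$ links. Let $E_j(u,v)$ be the event that $u$ reaches $v$ using no links outside $T_j(u,v)$. Let $C_j(u,v,e)$ be the event that $e$ is live and both $E_{j-1}(u,\tl(e))$ and $E_{j-1}(\hd(e),v)$ occur.

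\begin{algorithm2e}[t]
\caption{Greedy \MIMA\ algorithm.}\label{alg:greedy}
$J:=\lceil\log(k+1)\rceil$; $B:=\lceil12k^4/\epsilon\rceil$; $T_0(u,v):=\emptyset$ for all $u,v$\;
\For{$j=1,\dots,J$ and all nodes $u,v$}{
 \For{$i=1,\dots,B$}{
  Choose $e_i\in F$ maximizing an estimate, within $1/B$, of $\PP\big[C_j(u,v,e_i)\setminus\bigcup_{i'<i}C_j(u,v,e_{i'})\big]$\;
 }
 $T_j(u,v):=\bigcup_{i\le B}\big(T_{j-1}(u,\tl(e_i))\cup\{e_i\}\cup T_{j-1}(\hd(e_i),v)\big)$\;
}
\Return $T_J(s,t)$\;
\end{algorithm2e}

\begin{theorem}\label{th:greedy}
For $\epsilon\in(0,1)$, Algorithm~\ref{alg:greedy} runs in time polynomial in the input size and $1/\epsilon$. With probability at least $1-1/n$ it returns a set $S$ of $(k/\epsilon)^{O(\log k)}$ links with $\sigma(S)\ge\OPT-\epsilon n$.
\end{theorem}
\begin{proof}
By induction $|T_j(u,v)|\le(3B)^j$. The running time is polynomial because every table entry is a subset of $F$.

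Fix $j,u,v$ and a link $e$, and let $\theta=\PP[C_j(u,v,e)\setminus E_j(u,v)]$. Each chosen event is contained in $E_j(u,v)$, so each of the $B$ greedy steps gains at least $\theta-2/B$. The gains sum to at most $1$, hence $\theta\le3/B$.

Call $(u,v)$ \emph{special} if $u$ is $s$ or the head of a link of $S^*$, and $v$ is $t$ or the tail of one. Call a sample \emph{bad} if it lies in $C_j(u,v,e)\setminus E_j(u,v)$ for some $j\le J$, some special pair and some $e\in S^*$. This has probability at most $3Jk(k+1)^2/B\le\epsilon$.

Consider a sample that is not bad. We claim that $E_j(u,v)$ occurs whenever a special pair is joined by a live path with fewer than $2^j$ links, all in $S^*$. This is clear if the path has no link. Otherwise, removing its middle link $e$ leaves two paths between special pairs, each with fewer than $2^{j-1}$ links. By induction $C_j(u,v,e)$ occurs, and hence so does $E_j(u,v)$. The claim for $j=J$ and the pair $(s,t)$ proves the theorem.
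\end{proof}

\section{Conclusion and future research}

We have shown that links far from the seeds can be recommended with provable guarantees, at the price of a larger budget. The price is polynomial under LTM. For many ICM contents and a fixed additive error it is $k^{\Theta(\log k)}$, assuming randomized ETH and a budget that depends only on $k$.

Three questions remain open. First, we have not settled whether a polynomial budget suffices for a single ICM content without subcriticality. Lemma~\ref{lem:overlap} is the only step that uses this assumption, and the reduction of Theorem~\ref{th:lower} needs many contents. Second, the right exponent under LTM lies between $2$ (assuming SPCH) and $7$, and our bound is too large for direct practical use. Third, $k$ is very small compared with $n$ in our hard instances. They therefore do not exclude a budget of $\mathrm{poly}(k,\log n)$ for \MIMA\ with additive error.

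\begin{thebibliography}{99}\small
\bibitem{BBM} N. Barbieri, F. Bonchi, G. Manco. Topic-aware social influence propagation models. ICDM 2012.
\bibitem{BK} J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. J. Appl. Probab. 22, 1985.
\bibitem{Bhaskara} A. Bhaskara, A. Crane, S. Jain, M. M. H. U. Mazumder, B. D. Sullivan, P. Yalamanchili. Optimizing probabilistic propagation in graphs by adding edges. arXiv:2407.02624.
\bibitem{CCK} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. FOCS 2017.
\bibitem{CRRB} V. Chaoji, S. Ranu, R. Rastogi, R. Bhatt. Recommendations to boost content spread in social networks. WWW 2012.
\bibitem{CP} C. Chekuri, M. P\'al. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
\bibitem{CST} X. Chen, Y. Song, J. Tang. Link recommendation to augment influence diffusion with provable guarantees. WWW 2024.
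\bibitem{Chung} F. Chung. \emph{Spectral Graph Theory}. AMS, 1997.
\bibitem{CDV} F. Cor\`o, G. D'Angelo, Y. Velaj. Link recommendation for social influence maximization. ACM TKDD 15, 2021.
\bibitem{DSV} G. D'Angelo, L. Severini, Y. Velaj. Recommending links through influence maximization. arXiv:1706.04368.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. J. ACM 54, 2007.
\bibitem{DM} I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. ITCS 2018.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS 63, 2001.
\bibitem{Ke} X. Ke, A. Khan, M. Al Hasan, R. Rezvansangsari. Reliability maximization in uncertain graphs. arXiv:1903.08587.
\bibitem{KKT} D. Kempe, J. Kleinberg, \'E. Tardos. Maximizing the spread of influence through a social network. Theory of Computing 11, 2015.
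\bibitem{KDS} E. B. Khalil, B. Dilkina, L. Song. Scalable diffusion-aware optimization of network topology. KDD 2014.
\bibitem{Lin} B. Lin. The parameterized complexity of the $k$-biclique problem. J. ACM 65, 2018.
\bibitem{MRS} P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021. Lemma numbers refer to arXiv:2011.05555.
\bibitem{PY} C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS 43, 1991.
\bibitem{Savitch} W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS 4, 1970.
\bibitem{Sheldon} D. Sheldon et al. Maximizing the spread of cascades using network design. UAI 2010.
\bibitem{SS} D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40, 2011.
\bibitem{Tomon} I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. Advances in Combinatorics, 2024.
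\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\end{thebibliography}

\end{document}
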